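\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\et}{\tilde{\eta}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Benign Oscillation for\\
Stochastic Gradient Descent with Large Learning Rates}
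\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{benign oscillation} theorem of Lu, Wu, Yang
and Zou. The theorem says that a two-layer convolutional network trained by
stochastic gradient descent (SGD) learns a weak feature alongside a much
stronger one, provided that its residuals stay away from zero. Our proof follows
the potential $\log V-\alpha\log U$, where $U$ and $V$ are the responses of the
network to the strong and the weak feature, and $\alpha$ is the squared ratio of
the weak norm to the strong norm. Each SGD step raises this potential by a
multiple of the squared residual. One induction on the step, based on the
AM--GM inequality, keeps the dynamics bounded. The proof is self-contained and
treats the full model, with many training data, both labels and Gaussian noise.
It also removes the restriction on the fraction of weak data and allows any
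oscillation size $\delta\in(0,1]$.
\end{abstract}

\section{Introduction}

Neural networks trained with a large learning rate often generalize better than
those trained with a small one \citep{li2019}, even though their training loss
does not decrease monotonically \citep{cohen2021}. \citet{lu2024} connected these
two observations in a feature learning model. Every data point in their model
carries a weak feature, and most data points also carry a strong one. Their main
theorem states that if the predictions of SGD on the latter points always miss
the label by at least $\delta$, then the network learns the weak feature to the
level $\delta/4$ in polynomial time. They call this \emph{benign oscillation}.

Their proof follows the oscillation itself. It cuts the trajectory at the times
when the prediction crosses the label, bounds each excursion in several stages,
and then weighs the overshoots against the undershoots. In this paper we show
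that the excursions need not be analyzed, because
\begin{center}
\emph{each single step favors the weak feature over the strong one,\\
on a logarithmic scale, whatever the sign of its residual.}
\end{center}
The reason is the concavity of the logarithm. The gain is proportional to the
squared residual, so residuals of constant size can persist only for a bounded
time before the weak feature is learned.

\subsection{Outline of the Paper}

Section~\ref{sec:setting} recalls the model. Section~\ref{sec:one} introduces the
potential on a single data point, and Section~\ref{sec:main} states the results.
The whole proof consists of Lemma~\ref{lem:log}, the Gaussian estimates in
Appendix~\ref{app:conc}, and Appendix~\ref{app:main}.
Appendix~\ref{app:discussion} discusses the hypotheses and is not needed for the
main theorem. Numbered references to \citet{lu2024} follow the arXiv version.

\subsection{Our Contributions}

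\paragraph{A one-step inequality for weak signal learning.}
Lemma~D.3 of \citet{lu2024} compares the largest neuron with the whole network,
splits the residuals by sign, counts the samples of each type, and converts a sum
into a product by an integral estimate. We replace this argument by one scalar
inequality (Lemma~\ref{lem:log}).

\paragraph{Boundedness without crossing times.}
Their Lemma~D.2 and Proposition~D.5 obtain boundedness and sign stability by an
induction over excursions. We check instead that the response to the strong
feature cannot leave a fixed interval in one step. This check does not use the
oscillation assumption.

\paragraph{Fewer hypotheses.}
The proof needs no bound on the fraction of weak data, no balance between the
labels, and no restriction of $\delta$ to $(0.2,0.8)$. It passes through a bound
on the sum of squared residuals that holds whether or not SGD oscillates
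(Proposition~\ref{prop:budget}).

\subsection{Related Works}

\paragraph{Feature learning with large learning rates.}
The model and the theorem are due to \citet{lu2024}, who build on
\citet{allenzhu2023} and \citet{cao2022}. We know of no proof other than theirs.
We keep three of their ideas: the signal updates are multiplicative and separate
by label; the analysis stops once the weak feature is learned; and growth of the
correctly signed neurons controls the wrongly signed ones. Our concentration
lemma is of the standard kind used by \citet{cao2022}.

\paragraph{Discrete dynamics of quadratic models.}
Our potential is conserved by gradient flow on a single strong data point. That
finite steps break the conservation laws of gradient flow is a known principle
\citep{kunin2021,elosegui2026}. The closest use of it to ours is by
\citet{even2023}, who describe the implicit bias of diagonal linear networks
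through accumulated second-order remainders of logarithms. Such remainders also
appear in the analysis of multiplicative weights by \citet{cesabianchi2007}, whose
inequality $\log(1+z)\ge z-z^2$ we use. \citet{zhang2024} study a four-variable
multiplicative recursion for one data point that resembles our
Lemma~\ref{lem:update}. The cubic map in our boundedness argument was analyzed,
for a fixed parameter, by \citet{chen2023}; see also \citet{hofmann2026}.

\section{Problem Setting}\label{sec:setting}

We work in the setting of \citet{lu2024}.

\paragraph{Data generation model.}
Fix nonzero orthogonal vectors $\ub,\vb\in\mathbb{R}^d$, the strong and the weak
signal. A data point has a uniform label $y\in\{\pm1\}$ and three patches
$\xb=(\xb^{(1)},\xb^{(2)},\xb^{(3)})$. With probability $1-\rho$ it is
\emph{strong}, with patches $(y\ub,y\vb,\bxi)$. Otherwise it is \emph{weak}, with
patches $(\widetilde{\bxi},y\vb,\bxi)$. The noise patches $\bxi,\widetilde{\bxi}$
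are independent with law $N(0,\sigma_p^2\bm{\Pi})$, where $\bm{\Pi}$ is the
orthogonal projection onto $\{\ub,\vb\}^\perp$. The training set
$\{(\xb_i,y_i)\}_{i\in[n]}$ consists of $n$ independent data points.

\paragraph{Two-layer CNN.}
Write $a_+=\max\{a,0\}$ and $\sigma(a)=a_+^2$. The network is
\[
f(\xb;\Wb)=\sum_{k\in\{\pm1\}}\frac{k}{m}\sum_{r\in[m]}\sum_{q=1}^3
\sigma\big(\dotp{\wb_{k,r}}{\xb^{(q)}}\big).
\]
The initial weights $\wb_{k,r}^{(0)}\sim N(0,\sigma_0^2\mathbf{I}_d)$ are
independent of each other and of the data.

\paragraph{Loss function and SGD.}
Step $t\ge0$ is a gradient step on the loss $(f(\xb_{i_t};\Wb)-y_{i_t})^2/2$,
where $i_t=1+(t\bmod n)$. In terms of the \emph{residual}
$\ell_t=1-y_{i_t}f(\xb_{i_t};\Wb^{(t)})$, it reads
\begin{equation}\label{eq:sgd}
\wb_{k,r}^{(t+1)}=\wb_{k,r}^{(t)}+\frac{2\eta}{m}\cdot k\,y_{i_t}\ell_t
\sum_{q=1}^3\dotp{\wb_{k,r}^{(t)}}{\xb_{i_t}^{(q)}}_+\,\xb_{i_t}^{(q)}.
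\end{equation}
A step inherits its label and its type, strong or weak, from its data point. We
set
\[
\et=2\eta\norm{\ub}^2/m,\qquad \alpha=\norm{\vb}^2/\norm{\ub}^2 .
\]

\paragraph{Signal learning.}
For a label $j\in\{\pm1\}$, the \emph{responses} of the two halves of the network
to the two signals are
\begin{align*}
U_j^{(t)}&=\frac1m\sum_{r\in[m]}\sigma\big(\dotp{\wb_{j,r}^{(t)}}{j\ub}\big),&
\bar U_j^{(t)}&=\frac1m\sum_{r\in[m]}\sigma\big(\dotp{\wb_{-j,r}^{(t)}}{j\ub}\big),\\
V_j^{(t)}&=\frac1m\sum_{r\in[m]}\sigma\big(\dotp{\wb_{j,r}^{(t)}}{j\vb}\big),&
\bar V_j^{(t)}&=\frac1m\sum_{r\in[m]}\sigma\big(\dotp{\wb_{-j,r}^{(t)}}{j\vb}\big).
\end{align*}
The barred responses vote for the wrong label. The quantity to be bounded from
below is the \emph{weak margin}
\[
M^{(t)}=\max_{j\in\{\pm1\}}\big\{V_j^{(t)}-\bar V_j^{(t)}\big\}.
\]

\section{Understand the Potential: Single Training Data Case}\label{sec:one}

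To see the idea, consider one strong data point and drop the label from the
notation. As long as no inner product changes sign, a step with $z=\et\ell_t$
acts by
\[
U\mapsto(1+z)^2\,U,\qquad V\mapsto(1+\alpha z)^2\,V .
\]
To first order in $z$, the increment of $\log V$ is $\alpha$ times that of
$\log U$. In the potential $\log V-\alpha\log U$ the first-order terms therefore
cancel, and what remains has a definite sign.

\begin{lemma}[Gain of one step]\label{lem:log}
If $0<\alpha\le1/30$ and $-1<z\le3/2$, then
\[
2\log(1+\alpha z)-2\alpha\log(1+z)\ge\alpha z^2/3 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
We have $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, and $z-z^2/5\ge\log(1+z)$ for
$-1<z\le3/2$. Indeed, both differences vanish at $0$, and their derivatives
$a(1+2a)/(1+a)$ and $z(3-2z)/(5+5z)$ are nonpositive to the left of $0$ and
nonnegative to the right. Taking $a=\alpha z$ bounds the left side from below by
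$2\alpha z^2(1/5-\alpha)\ge\alpha z^2/3$.
\end{proof}

Hence, as long as $U$ stays above its initial value, $\log V$ gains at least a
multiple of $\sum_t\ell_t^2$. To control $U$, write $\ell_t=c-U$, where $c$
collects everything else in the residual. Then $x=\et U$ evolves by
\begin{equation}\label{eq:cubic}
x\mapsto x(1+\kappa-x)^2,\qquad\kappa=\et c .
\end{equation}
We will see that a single interval is invariant under \eqref{eq:cubic} for all
relevant $\kappa$. It is then harmless that $c$ changes from step to step, which
is why the argument carries over to many noisy data points.

\section{Main Theory}\label{sec:main}

\subsection{Key Conditions and Assumptions}\label{subsec:conditions}

Fix an oscillation size $\delta\in(0,1]$ and a failure probability $p\in(0,1)$.
To make all logarithmic factors explicit, let
\[
L=\log\frac{20mn^2}{p},\qquad
\beta=2\sigma_0\sqrt{L}\cdot\max\big\{\norm{\ub},\sigma_p\sqrt d\big\},\qquad
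\Lambda=\log\frac{m}{\sigma_0^2\norm{\vb}^2},\qquad
T=\left\lceil\frac{48\Lambda}{\alpha\delta^2}\right\rceil .
\]

\begin{assumption}[Conditions on hyperparameters]\label{ass:cond}
(i) $\beta\le1/30$. (ii) $d\ge8L$. (iii) $\norm{\vb}\le0.01\norm{\ub}$, and
\begin{equation}\label{eq:snr}
\frac{\sigma_p^2}{\norm{\vb}^2}\Big(\frac dn+\sqrt{dL}\Big)
\le\frac{\delta^2}{500\Lambda}\cdot\log\frac1{10\beta}.
\end{equation}
(iv) $m/(4\norm{\ub}^2)\le\eta\le2m/(5\norm{\ub}^2)$, that is,
$1/2\le\et\le4/5$.
\end{assumption}

Since $\sigma_0\norm{\vb}\le\beta\le1/30$, we have
$\Lambda\ge\log(1/(10\beta))\ge1$.

For $p=1/\mathrm{poly}(d)$, these conditions cover Assumption~4.1 of
\citet{lu2024}. That assumption takes
\[
\sigma_0=\widetilde\Theta\big(\max\{\norm{\ub},\norm{\vb},\sigma_p\sqrt d\}^{-1}
d^{-1/2}\big),\qquad d=\Omega(n^2,\mathrm{polylog}(m)),
\]
which give $\beta=\widetilde\cO(d^{-1/2})$, and hence (i) and (ii). They also give
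$\sqrt{dL}=\cO(\sqrt L\,d/n)$. So \eqref{eq:snr} follows from their noise condition
$\norm{\ub}^{-2}+\norm{\vb}^{-2}\le\widetilde\cO(n/(\sigma_p^2d))$. As in their
Appendix~D.3, the logarithmic factor hidden in this condition is understood to be
small enough, and a small multiple of $\delta^2/(\Lambda\sqrt L)$ suffices. The
bound on $\norm{\vb}/\norm{\ub}$ and condition (iv) are unchanged. Their fifth
condition, that $\rho$ be small, is dropped.

Next, let $t^\star=\inf\{t\ge0:M^{(t)}\ge\delta/4\}$, with
$\inf\emptyset=\infty$.

\begin{assumption}[Oscillating SGD]\label{ass:osc}
Every strong step $t<t^\star$ satisfies $|\ell_t|\ge\delta$.
\end{assumption}

Assumption~4.2 of \citet{lu2024} asks for the same inequality at all strong steps,
with $\delta\in(0.2,0.8)$.

\subsection{Main Theoretical Results}

\begin{theorem}[Weak signal learning; Theorem~4.3 of \citealp{lu2024}]
\label{thm:main}
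Under Assumption~\ref{ass:cond}, there is an event $\cE$ of probability at least
$1-p-4e^{-m/6}$ on which Assumption~\ref{ass:osc} implies $t^\star\le T$. That is,
at a step $t^\star\le T$,
\[
\max_{j\in\{\pm1\}}\Bigg\{\frac1m\sum_{r\in[m]}
\sigma\big(\dotp{\wb_{j,r}^{(t^\star)}}{j\vb}\big)-\frac1m\sum_{r\in[m]}
\sigma\big(\dotp{\wb_{-j,r}^{(t^\star)}}{j\vb}\big)\Bigg\}\ge\frac\delta4 .
\]
\end{theorem}

\begin{remark}[Time and probability]
By (iv), $\alpha^{-1}\le m/(\eta\norm{\vb}^2)$, and by \eqref{eq:snr},
$\sigma_p^2d\le n\norm{\vb}^2$. For the initialization scale of \citet{lu2024}
this gives $\Lambda=\cO(\log(dmn/\alpha))$, and hence their polynomial bound in
the form
\[
t^\star=\widetilde\cO\big(m\,\eta^{-1}\norm{\vb}^{-2}\delta^{-2}\big).
\]
The probability is $1-1/\mathrm{poly}(d)$ when $m=\Omega(\log d)$. This condition
on the width is not displayed in their Assumption~4.1, but their initialization
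bound (Lemma~A.4) relies on it and their Lemma~C.1 states it.
Appendix~\ref{app:width} shows that it cannot be omitted.
\end{remark}

The theorem is a direct consequence of the following bound, which makes no
assumption about oscillation.

\begin{proposition}[Sum of squared residuals]\label{prop:budget}
Under Assumption~\ref{ass:cond}, the following holds on $\cE$. If $\tau\le T$ and
$M^{(t)}<1/4$ for all $t\le\tau$, then every weak step $s<\tau$ has
$\ell_s\ge0.73$, and
\[
\sum_{s<\tau}\ell_s^2<\frac{24\Lambda}{\alpha}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:main}.

\section{Conclusions}

The benign oscillation theorem follows from a monotone potential, an invariant
interval and a discrete Gr\"onwall bound for the noise. The proof shows that
progress on the weak feature is governed by the sum of squared residuals, and that
the pattern of their signs plays no role. As in the original theorem, the
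oscillation is a hypothesis. Deriving it from the initialization and the learning
rate is a separate problem.

\appendix

\section{Preliminary Lemma on Concentration}\label{app:conc}

\begin{lemma}[The event $\cE$]\label{lem:conc}
Under Assumption~\ref{ass:cond}, with probability at least $1-p-4e^{-m/6}$, the
following hold for all $j\in\{\pm1\}$, $r\in[m]$ and all noise patches
$\bxi,\bxi'$ of the training set:
\begin{gather}
\norm{\bxi}^2\le2\sigma_p^2d,\qquad
|\dotp{\bxi}{\bxi'}|\le2\sigma_p^2\sqrt{dL}\quad\text{if }\bxi'\ne\bxi,
\label{eq:E1}\\
|\dotp{\wb_{j,r}^{(0)}}{\zb}|\le\beta\quad\text{for }\zb\in\{\ub,\vb,\bxi\},
\label{eq:E2}\\
U_j^{(0)}>0,\qquad V_j^{(0)}\ge\sigma_0^2\norm{\vb}^2/m=e^{-\Lambda}.
\label{eq:E3}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on the labels and types of the data. There are at most $2n$ noise
patches. For each of them, $X=\norm{\bxi}^2/\sigma_p^2$ is $\chi^2_{d-2}$, so
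$\mathbb{P}(X>2d)\le e^{-d/2}\,\mathbb{E}e^{X/4}\le(2/e)^{d/2}\le e^{-d/8}\le e^{-L}$.
Conditionally on the second vector, the Gaussian tail bound shows that each
inequality
\[
|\dotp{\bxi}{\bxi'}|\le\sqrt{2L}\,\sigma_p\norm{\bxi'},\qquad
|\dotp{\wb_{j,r}^{(0)}}{\zb}|\le\sqrt{2L}\,\sigma_0\norm{\zb}
\]
fails with probability at most $2e^{-L}$. Hence \eqref{eq:E1} and \eqref{eq:E2}
hold except with probability
\[
\big(2n+2n(2n-1)+4m(2n+2)\big)e^{-L}\le20mn^2e^{-L}=p .
\]
Finally, for each $j$ and each $\zb\in\{\ub,\vb\}$, the probability that
$\dotp{\wb_{j,r}^{(0)}}{j\zb}<\sigma_0\norm{\zb}$ for all $r$ is at most
$0.842^m\le e^{-m/6}$. Outside these four events, \eqref{eq:E3} holds.
\end{proof}

\section{Proofs for Main Theoretical Results (Section~\ref{sec:main})}
\label{app:main}

We work under Assumption~\ref{ass:cond} and on the event $\cE$ of
Lemma~\ref{lem:conc}, so the rest of the argument is deterministic. By
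\eqref{eq:E2}, all responses are initially at most $\beta^2\le0.01$.

\subsection{Preliminary Analysis}

\begin{lemma}[Signal updates]\label{lem:update}
Let step $t$ have label $j$, and suppose that $z=\et\ell_t\in(-1,1)$. The step
multiplies $V_j$ by $(1+\alpha z)^2$ and $\bar V_j$ by $(1-\alpha z)^2$. If it is
strong, it also multiplies $U_j$ by $(1+z)^2$ and $\bar U_j$ by $(1-z)^2$. It
changes no other response. In particular, the products $U_j\bar U_j$ and
$V_j\bar V_j$ do not increase.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
The signals are orthogonal to each other and to the noise. So by \eqref{eq:sgd}, a
weak step fixes $a=\dotp{\wb_{\pm j,r}^{(t)}}{j\ub}$, and a strong step acts on it
by
\begin{equation}\label{eq:neuron}
a\mapsto a\pm z\,a_+ .
\end{equation}
Thus $a_+$ is multiplied by $1\pm z>0$, while $(-a)_+$, which determines the
responses of label $-j$, is unchanged. The same computation applies to $\vb$ at
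steps of both types, with $\alpha z$ in place of $z$.
\end{proof}

\begin{lemma}[Noise memorization]\label{lem:noise}
Let $g_t$ be the maximum of $|\dotp{\wb_{k,r}^{(t)}}{\bxi}|$ over all neurons
$(k,r)$ and all noise patches $\bxi$ of $\xb_{i_t}$. If $t\le T$ and
$|\ell_s|\le2$ for all $s<t$, then $g_t\le0.1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Each data point has at most two noise patches. Summing \eqref{eq:sgd} and using
\eqref{eq:E1} and \eqref{eq:E2} therefore gives
\[
g_t\le\beta+\frac{16\eta\sigma_p^2}{m}\sum_{s<t}
\big(d\cdot\mathbf{1}\{i_s=i_t\}+\sqrt{dL}\big)\,g_s .
\]
Put $\lambda=16\eta\sigma_p^2(d/n+\sqrt{dL})/m$ and $G_s=\beta(1+\lambda)^s$. We
show by induction that $g_t\le G_t$. The blocks $\{s,\dots,s+n-1\}$ with $s<t$ and
$i_s=i_t$ are disjoint subsets of $\{0,\dots,t-1\}$. Since $G$ is increasing, it
follows that $\sum_{s<t,\,i_s=i_t}G_s\le n^{-1}\sum_{s<t}G_s$. So if $g_s\le G_s$
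for all $s<t$, then
\[
g_t\le\beta+\lambda\sum_{s<t}G_s=G_t .
\]
Finally, $16\eta/m=8\et\alpha/\norm{\vb}^2$ and $T\le49\Lambda/(\alpha\delta^2)$,
so \eqref{eq:snr} yields
\begin{equation}\label{eq:lambdaT}
\lambda T\le\frac{392\,\et}{500}\log\frac1{10\beta}\le\log\frac1{10\beta}.
\end{equation}
Hence $G_t\le\beta e^{\lambda T}\le0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $t^\star>T$. Then Proposition~\ref{prop:budget} applies with
$\tau=T$. Every step $s<T$ has $\ell_s^2\ge\delta^2/2$: a strong step by
Assumption~\ref{ass:osc}, and a weak step because $0.73^2>1/2$. Thus
$T\delta^2/2<24\Lambda/\alpha$, which contradicts the definition of $T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
We prove the following statement by induction on $t=0,\dots,\tau$.
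\begin{quote}
$(H_t)$\quad For both labels, $U_j^{(0)}\le U_j^{(t)}\le1/\et$. Every step $s<t$
has $|\et\ell_s|<1$, and every weak step $s<t$ has $\ell_s\ge0.73$.
\end{quote}
The statement $(H_0)$ holds since $U_j^{(0)}\le0.01$. Assume $(H_t)$ for some
$t\le\tau$.

\medskip\noindent\textbf{Step 1: The potential.}
Lemma~\ref{lem:update} applies to all steps $s<t$. So $U_j$ and $V_j$ stay
positive, and $\Phi_j=\log V_j-\alpha\log U_j$ changes only at steps with label
$j$. By Lemma~\ref{lem:log} and $\et\ge1/2$, a strong step $s$ with label $j$
raises $\Phi_j$ by
\[
2\log(1+\alpha\et\ell_s)-2\alpha\log(1+\et\ell_s)\ge\alpha\ell_s^2/12 .
\]
At a weak step the second term is absent, and this only helps because $\ell_s>0$.
Summing over the steps and using $U_j^{(t)}\ge U_j^{(0)}$, we obtain
\begin{equation}\label{eq:growth}
\log\frac{V_j^{(t)}}{V_j^{(0)}}\ge\frac{\alpha}{12}\sum_{s<t:\,y_{i_s}=j}\ell_s^2 .
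\end{equation}
In particular, neither $U_j^{(t)}$ nor $V_j^{(t)}$ is below its initial value. The
products $U_j\bar U_j$ and $V_j\bar V_j$ have not increased, so
\begin{equation}\label{eq:bar}
\bar U_j^{(t)}\le\bar U_j^{(0)}\le0.01,\qquad
\bar V_j^{(t)}\le\bar V_j^{(0)}\le0.01 .
\end{equation}

\medskip\noindent\textbf{Step 2: The next residual.}
Let $t<\tau$, and let $j$ be the label of step $t$. Define $c$ by
$\ell_t=c-U_j^{(t)}$ if the step is strong, and by $\ell_t=c$ if it is weak. Then
\[
c=1-\big(V_j^{(t)}-\bar V_j^{(t)}\big)+e_1+e_2 ,
\]
where $e_1$ and $e_2$ come from the two patches other than $j\vb$. The patch
$j\ub$ contributes $\bar U_j^{(t)}\in[0,0.01]$. A noise patch contributes a
difference of two numbers in $[0,g_t^2]$. Here $g_t^2\le0.01$ by
Lemma~\ref{lem:noise}, because $|\ell_s|<1/\et\le2$ for $s<t$. Since
$-0.01\le V_j^{(t)}-\bar V_j^{(t)}<1/4$, we conclude that
\begin{equation}\label{eq:c}
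0.73\le c\le1.03 .
\end{equation}

\medskip\noindent\textbf{Step 3: The invariant interval.}
Put $\kappa=\et c\in[0.365,0.824]$. If the step is weak, then $\ell_t=c\ge0.73$,
$\et\ell_t=\kappa<1$, and $U_{\pm1}$ do not move, so $(H_{t+1})$ holds.

If the step is strong, put $x=\et U_j^{(t)}\in(0,1]$. Then
$\et\ell_t=\kappa-x\in(-1,1)$, so Lemma~\ref{lem:update} applies and $U_{-j}$ does
not move. The AM--GM inequality for the three numbers $2x$, $1+\kappa-x$,
$1+\kappa-x$ gives
\begin{equation}\label{eq:amgm}
\et U_j^{(t+1)}=x(1+\kappa-x)^2\le\tfrac4{27}(1+\kappa)^3,
\end{equation}
and the right side is at most $\frac4{27}\cdot1.824^3<1$. For the lower bound, if
$\ell_t\ge0$ then $U_j^{(t+1)}\ge U_j^{(t)}\ge U_j^{(0)}$. If $\ell_t<0$ then
$U_j^{(t)}>c$, and $1+\kappa-x\ge\kappa$ gives
\[
U_j^{(t+1)}\ge c\kappa^2>0.09>U_j^{(0)} .
\]
This proves $(H_{t+1})$ and completes the induction.

\medskip\noindent\textbf{Step 4: Conclusion.}
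The claim about weak steps is part of $(H_\tau)$. By \eqref{eq:bar},
$V_j^{(\tau)}\le M^{(\tau)}+0.01<1$, and by \eqref{eq:E3},
$V_j^{(0)}\ge e^{-\Lambda}$. So at $t=\tau$ the left side of \eqref{eq:growth} is
less than $\Lambda$. Adding \eqref{eq:growth} over the two labels gives
$\sum_{s<\tau}\ell_s^2<24\Lambda/\alpha$.
\end{proof}

\section{Discussion: The Width and the Learning Rate}\label{app:discussion}

\subsection{Necessity of Logarithmic Width}\label{app:width}

Take $n=1$, $\rho=0$ and $\delta\in(0.2,0.8)$. The three patches are orthogonal, so
with probability $2^{-6m}$ every neuron starts with a negative inner product with
every patch. In that case the weights never move and $\ell_t=1$ for all $t$, so the
oscillation assumption holds. The signs of these inner products are independent of
their absolute values. Hence, with probability at least $(1-p)2^{-6m}$, the
oscillation assumption holds and yet $M^{(t)}\le\beta^2<\delta/4$ for all $t$. A
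failure probability of $1/\mathrm{poly}(d)$ therefore requires $m=\Omega(\log d)$.

\subsection{Learning Rates beyond the Stability Threshold}

For fixed $\kappa$, the map \eqref{eq:cubic}, written in the variable $x-\kappa$,
is the cubic map of \citet{chen2023}. Its fixed point $x=\kappa$ corresponds to
zero residual and has multiplier $1-2\kappa$. It is attracting for $0<\kappa<1$ and
repelling for $\kappa>1$. In the range $\et\le4/5$ of the original theorem we found
$\kappa\le0.824$. This suggests that a lasting oscillation of fixed size should not
be expected in that range. The experiment in Section~4.3 of \citet{lu2024} uses
$\eta=1.2$, $m=8$ and $\norm{\ub}=2$, that is, $\et=6/5$.

Our proof makes no use of the attraction, and it extends to this larger learning
rate. The only new effect is that a wrongly signed neuron may change sign once.

\begin{proposition}[Larger learning rates]\label{prop:large}
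Theorem~\ref{thm:main} and Proposition~\ref{prop:budget} remain true if condition
(iv) of Assumption~\ref{ass:cond} is replaced by $4/5\le\et\le6/5$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Lemma~\ref{lem:noise} still holds, since \eqref{eq:lambdaT} does. Let $P_j^{(t)}$
be the product of $(1+\et\ell_s)^2$ over the strong steps $s<t$ with label $j$, and
let $B=\frac4{27}(1+1.03\et)^3$. In Appendix~\ref{app:budget}, replace $(H_t)$ by
the following statement, which is empty for $t=0$.
\begin{quote}
$(H_t')$\quad Every step $s<t$ has $-1<\et\ell_s\le5/4$. If it is weak, then
$\ell_s\ge0.73$. If it is strong with label $j$, then $P_j^{(s+1)}\ge1$ and
$\et U_j^{(s+1)}\le B$.
\end{quote}
Assume $(H_t')$, so that $P_j^{(s)}\ge1$ for all $s\le t$. By \eqref{eq:neuron},
the conclusion of Lemma~\ref{lem:update} holds at the steps $s<t$, with one
exception. At a strong step with label $j$ and $\et\ell_s>1$, the response
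$\bar U_j$ drops to zero, where it then stays, and $U_{-j}$ gains
$(\et\ell_s-1)^2\bar U_j^{(s)}$. In all cases
$\bar U_j^{(s)}\le\bar U_j^{(0)}/P_j^{(s)}\le0.01$ for $s\le t$. So each $U_j$
receives at most one nonzero gain, of size less than $0.001$, and therefore
\begin{equation}\label{eq:UP}
U_j^{(t)}\le0.011\,P_j^{(t)},\qquad \et U_j^{(t)}\le B+0.002 .
\end{equation}
Step~1, applied to $\log V_j-\alpha\log P_j$, gives \eqref{eq:growth} and the bound
on $\bar V_j$ in \eqref{eq:bar}. Since $|\ell_s|\le2$ for $s<t$, Step~2 gives
\eqref{eq:c} when $t<\tau$. Thus $\et\ell_t\le\et c\le5/4$, and $(H_{t+1}')$ holds
if step $t$ is weak.

If step $t$ is strong with label $j$, then by \eqref{eq:UP},
\[
1+\et\ell_t\ge0.998+0.73\et-\tfrac4{27}(1+1.03\et)^3\ge0.2 .
\]
The last inequality holds because the middle expression is concave in $\et$, and
exceeds $0.68$ at $\et=4/5$ and $0.21$ at $\et=6/5$. Now \eqref{eq:amgm} gives
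$\et U_j^{(t+1)}\le B$. If $\ell_t\ge0$, then $P_j^{(t+1)}\ge P_j^{(t)}\ge1$.
Otherwise $U_j^{(t)}>0.73$, and \eqref{eq:UP} gives
$P_j^{(t+1)}\ge0.2^2\cdot0.73/0.011>1$. This proves $(H_{t+1}')$. Step~4 and the
proof of Theorem~\ref{thm:main} are unchanged.
\end{proof}

\end{document}
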